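# A Sound and Complete Procedure for Default, Weak and Strict Negations

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamasaki's procedure for three kinds of negation is sound, on finite ground programs, with respect to models that need not solve his semantic equations. We construct a procedure that is sound and complete with respect to the solutions of those equations. It applies to every ground program and allows nested negations. It terminates on finite programs; otherwise its derivations may be infinite. In general it must examine some atoms besides those called by the goal. This examination can be omitted for all programs over a given finite predicate graph exactly when no odd closed walk contains a weak or strict negation. For a class of finite atom graphs including the reducible flow graphs, the exact condition concerns only simple cycles. For arbitrary finite atom graphs the question is coNP-hard.

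## 1 Introduction

Default negation has an established 3-valued model theory (Przymusinski 1990), as well as sound and complete procedures (Yamasaki and Kurose 2001). Less is known when several negations occur together. Ruiz and Minker (1998) combine well-founded and stable negations. Yamasaki (2005) combines default ($not$), weak ($\sim_w$) and strict ($\sim_s$) negations. All three exchange **t** and **f**, while

$$not\ \mathbf u=\mathbf u,\qquad \sim_w\mathbf u=\mathbf t,\qquad \sim_s\mathbf u=\mathbf f.$$

He introduces two semantic equations and a proof procedure. His main theorem states that, in a finite ground program, a succeeding atom is true in a model satisfying the first equation and one inclusion of the second. We know of no later improvement of that theorem.

The missing inclusion matters. Consider these rules for handling a report.

(i) The only confirmation of the report is the report itself.
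(ii) If confirmation is strictly negated, the case is closed.
(iii) If the case is not closed, an inquiry is held.

They give the clauses:

(a) $confirmed\leftarrow confirmed$
(b) $closed\leftarrow\ \sim_s confirmed$
(c) $inquiry\leftarrow not\ closed$

In Yamasaki's procedure $confirmed$ does not fail, so $closed$ fails and $inquiry$ succeeds. In the only solution of the equations, $closed$ is true and $inquiry$ is false. Hence that procedure is neither sound nor complete for the equations.

Our aim is a procedure that agrees exactly with the equations and examines little of the program. Call a closed walk in a dependency graph *bad* if it has an odd number of negations, at least one of which is weak or strict. The results are as follows.

(1) For every ground program, finite or infinite, a goal has a derivation if and only if it is true in a solution. Here the derivation must also decide a *guard* set of atoms. The atoms under weak or strict negation always form a guard (*Theorem* 4.1). Infinite Herbrand bases and nested negations were both left open in (Yamasaki 2005).

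(2) The guard can be omitted for all programs over a finite predicate graph if and only if that graph has no bad closed walk (*Theorem* 4.2(a)).

(3) For the finite atom graphs called *tame* below, it can be omitted if and only if there is no bad simple cycle. On finite atom graphs, deciding whether it can be omitted is coNP-hard (*Theorem* 4.2(b), (c)).

The form of the procedure follows abductive and coinductive procedures for default negation (Eshghi and Kowalski 1989; Bonatti, Pontelli and Son 2008; Marple and Gupta 2014). It also uses well-supportedness (Fages 1994) and the representation of a 3-valued atom by two 2-valued atoms (Janhunen et al. 2006). Result (2) adapts the odd-cycle criterion for default negation (Kunen 1989; Fages 1994; Papadimitriou and Yannakakis 1997). Result (3) needs new existence theorems, since it covers programs whose 2-valued representations have odd cycles.

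Section 2 fixes the semantics. Section 3 proves the existence theorems, and Section 4 applies them to the procedure. Section 5 states what remains open.

## 2 Negations and Semantic Equations

### 2.1 Programs and 3-Valued Interpretations

A *literal* is an atom preceded by a finite, possibly empty, string of negations. A *program* is any set of ground clauses $A\leftarrow L_1,\dots,L_n$. A first-order program stands for the set of its ground instances.

An *interpretation* maps atoms to truth values. We use the truth order $\mathbf f<\mathbf u<\mathbf t$ and the information order $\mathbf u\preceq\mathbf f$, $\mathbf u\preceq\mathbf t$, both extended pointwise. The values **f** and **t** are *definite*.

*Expressions* are built from atoms and the three truth values by negations, finite conjunctions (minimum) and arbitrary disjunctions (maximum). An occurrence of an atom is:

- *positive* if it is under no negation;
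- *odd* or *even* according to the number of negations above it;
- *marked* if one of those negations is weak or strict.

We write $E[y,z]$ for the value of $E$ when positive occurrences are read from $y$ and all others from $z$. Put $E[z]=E[z,z]$. Since minimum and maximum respect each threshold $k\in\{\mathbf u,\mathbf t\}$, we have the following principle.

> **(L)** Suppose $E[y,z]\ge k$. Suppose that $y(B)\ge k$ implies $y'(B)\ge k$ for every atom $B$ occurring positively in $E$, and that $N[z]\ge k$ implies $N[z']\ge k$ for every outermost negated subexpression $N$. Then $E[y',z']\ge k$.

A *system* $\beta$ on a set $V$ of atoms assigns an expression $\beta_A$ over $V$ to each $A\in V$. For a program, $V$ is the Herbrand base and $\beta_A$ is the disjunction of the bodies for $A$.

*Definition 2.1*
Assume a system $\beta$, a set $W\subseteq V$ and an interpretation $z$. Define *stages* $y_n$ that agree with $z$ on $W$ and satisfy

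$$y_0(A)=\mathbf f,\qquad y_{n+1}(A)=\beta_A[y_n,z]\qquad(A\notin W).$$

Their supremum is $\Gamma_W(z)$. We call $z$ a *$W$-fixpoint* if $\Gamma_W(z)=z$. For $W=\emptyset$ we write $\Gamma$ and say *fixpoint*.

By continuity, $y=\Gamma_W(z)$ satisfies $\beta_A[y,z]=y(A)$ outside $W$. It is the least interpretation that agrees with $z$ on $W$ and satisfies $\beta_A[y,z]\le y(A)$ outside $W$. Thus a $W$-fixpoint is a fixpoint of the system in which the atoms of $W$ are replaced by their values.

The next lemma is a form of splitting (Lifschitz and Turner 1994).

*Lemma 2.1*

(a) A $W$-fixpoint is a $W'$-fixpoint whenever $W\subseteq W'$.
(b) A $W$-fixpoint $z$ with $\Gamma(z)=z$ on $W$ is a fixpoint.
(c) Let $K_1,\dots,K_m$ partition $V-W$, where the expressions for $K_i$ contain only atoms of $W\cup K_1\cup\dots\cup K_i$. If $z$ is a $(V-K_i)$-fixpoint for every $i$, it is a $W$-fixpoint.

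*Proof*
Let $y=\Gamma_W(z)$ and $K\subseteq V-W$. Suppose that $y$ and $z$ agree on all atoms outside $K$ occurring in the expressions for $K$. We claim that $y=\Gamma_{V-K}(z)$ on $K$.

Let $y'$ be $\Gamma_{V-K}(z)$ on $K$ and $y$ elsewhere. The restriction of $y$ to $K$ solves the equations defining $\Gamma_{V-K}(z)$, so $y'\le y$. Consequently $\beta_A[y',z]\le y'(A)$ for all $A\notin W$, and so $y\le y'$.

For (a), use the claim with $K=V-W'$. For (b), use it for $\Gamma$ with $K=V-W$. For (c), use it successively with $K_1,\dots,K_m$. □

### 2.2 Semantic Equations, Reviewed

Suppose that each literal of $P$ has at most one negation. Let $\Sigma_P(I,J,K)$ be the set of atoms derivable when $not\ B$, $\sim_w C$ and $\sim_s D$ are granted exactly for $B\in I$, $C\in J$ and $D\in K$. Yamasaki's equations for disjoint sets $T,F$ are

$$T=\Sigma_P(F,\overline T,F),\qquad F=\overline{\Sigma_P(\overline T,\overline T,F)}.\tag{1}$$

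Identify $z$ with its pair $(T,F)$ of true and false atoms. By induction on stages,

$$\Sigma_P(F,\overline T,F)=\{A\mid\Gamma(z)(A)=\mathbf t\},\qquad
\Sigma_P(\overline T,\overline T,F)=\{A\mid\Gamma(z)(A)\ge\mathbf u\}.$$

Hence the solutions of (1) are exactly the fixpoints, and *Definition* 2.1 extends them to nested negations. Every fixpoint is a 3-valued Herbrand model, that is, $\beta_A[z]\le z(A)$ for all $A$.

Theorem 4.1 of (Yamasaki 2005) provides, for a succeeding atom $A$ of a finite program, a model with

$$A\in T,\qquad T=\Sigma_P(F,\overline T,F),\qquad F\subseteq\overline{\Sigma_P(\overline T,\overline T,F)}.\tag{2}$$

## 3 Model Theory for Cyclic Negations

*Definition 3.1*
A *graph* is a directed graph whose arcs are labelled odd or even, and marked or unmarked. Loops and parallel arcs are allowed. The graph $G_\beta$ of a system has an arc $A\to B$ for each occurrence of $B$ in $\beta_A$, labelled as that occurrence is. For a program we write $G_P$.

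A walk is *odd* if it has an odd number of odd arcs, and *marked* if it has a marked arc. A closed walk is *bad* if it is odd and marked. *Paths* and *cycles* have no repeated vertices.

A graph $G$ is *solvable* if every system whose graph is a subgraph of $G$ has a fixpoint.

Call a graph *balanced* if its vertices can be given two colours so that the odd arcs are exactly those joining different colours.

*Lemma 3.1*
A graph is solvable if it is balanced or has no marked arc. Every strongly connected graph without a bad closed walk is of one of these two kinds.

*Proof*
Without marked occurrences, all expressions are $\preceq$-monotonic. By (L) at both thresholds, so is $\Gamma$. Transfinite iteration from the constant **u** gives a fixpoint.

In a balanced graph, order interpretations by $\le$ on one colour and by $\ge$ on the other. Each negation reverses $\le$, and positive occurrences stay within a colour. Hence $\Gamma$ is monotonic on this complete lattice and has a fixpoint.

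Suppose a strongly connected graph has a marked arc and an odd closed walk $C$. Take a closed walk through that arc and a vertex of $C$. Either it is bad, or it becomes bad when $C$ is inserted. If there is no odd closed walk, all walks from a fixed root to a given vertex have the same parity. Colouring by this parity shows balance. □

We say that $G$ is *over* $H$ if some map of vertices sends every arc of $G$ to an arc of $H$ with the same labels. For example, the graph of a first-order program is over its predicate dependency graph.

*Theorem 3.1*
Assume a finite graph $H$ without a bad closed walk. Then every graph over $H$ is solvable.

*Proof*
The inverse image of each strongly connected component of $H$ is solvable by *Lemma* 3.1. Solve these sets in dependency order, substituting the values already found, and apply *Lemma* 2.1(c). □

*Lemma 3.2*
Let $X=\{z\mid a\le z\le b\}$ be nonempty, with $\Gamma(X)\subseteq X$. Suppose that $a=b$ on a set $S$ and that $G_\beta-S$ is solvable. Then $X$ contains a fixpoint.

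*Proof*
Put $\beta'_A=(\beta_A\vee a(A))\wedge b(A)$. This system has an $S$-fixpoint $z$ with $z=a$ on $S$. By *Lemma* 2.1(b), $z$ is a fixpoint of $\beta'$. In particular $z\in X$.

Let $y=\Gamma(z)$, computed for $\beta$. Since $y\in X$, we have $\beta'[y,z]=y$, so $z\le y$. Then $\beta[z]\le\beta[y,z]=y\le b$, which gives $\beta[z]\le\beta'[z]=z$. Hence $y\le z$. □

We now allow bad closed walks. The first method eliminates an atom, in the manner of reductions of Boolean networks (Veliz-Cuba 2011; Schwieger and Tonello 2023). Here the atom may carry an odd loop and a marked loop at once.

*Definition 3.2*
The graph $G/h$ is obtained by deleting $h$ and adding an arc $A\to B$ for each pair of arcs $A\to h\to B$ with $A,B\ne h$. The new arc has the parity and mark of that two-arc walk.

*Theorem 3.2*
If $h$ has no bad loop and $G/h$ is solvable, then $G$ is solvable.

*Proof*
Take a system $\beta$ on $G$. Obtain $\eta$ from $\beta_h$ by replacing the positive occurrences of $h$ by **f**. Obtain $\theta$ from $\eta$ by replacing the remaining occurrences of $h$ by **u**. Substituting $\theta$ for $h$ in the other expressions gives a system $\beta'$ on $G/h$. Let $z'$ be a fixpoint of $\beta'$, and extend it to $z$ by $z(h)=c=\theta[z']$.

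(1) *For every $y$, if $\theta[y,z]=c$ then $\eta[y,z]=c$.* This is immediate for $c=\mathbf u$. For $c=\mathbf t$, change the occurrences of $h$ from **u** to **t** in two steps. First change the marked ones. They are even, so the value cannot fall. Then change the unmarked ones. Only $\preceq$-monotonic operations stand above them, so the value remains **t**. The case $c=\mathbf f$ is symmetric.

(2) By (1), $\eta[z]=c$. Raising positive occurrences from **f** to $c$ cannot lower this value, and by (L) cannot raise it above $c$. So $\beta_h[z]=c$. Also $\beta_A[z]=\beta'_A[z']=z(A)$ for $A\ne h$. Therefore $y=\Gamma(z)$ satisfies $y\le z$.

(3) *We have $\theta[y,z]\le y(h)$.* Note that $\theta[y,z]\le c$ and $\eta[y,z]\le y(h)$. These inequalities settle $c=\mathbf f$ and $c=\mathbf u$, respectively.

Let $c=\mathbf t$. By (1), $\theta[y,z]=\mathbf t$ implies $y(h)=\mathbf t$. Hence, by (L), $\beta'_A[y,z]=\mathbf t$ implies $y(A)=\beta_A[y,z]=\mathbf t$. Induction on the stages for $\beta'$ now shows that every atom true in $z'$ is true in $y$. By (L), $\theta[y,z]=\mathbf t$, and so $y(h)=\mathbf t$.

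(4) By (3), $\beta'_A[y,z]\le y(A)$ for $A\ne h$. Thus $z'\le y$ outside $h$, and then $c=\theta[y,z]\le y(h)$. Together with (2), this gives $y=z$. □

The second method changes the value of one atom and follows the effects along paths. Following changes along signed walks is familiar from automata networks (Richard 2010). Here we must also avoid repeated atoms and keep track of marks.

Given $z$ and $z'$, an atom or expression *moves* up or down if its value under $z'$ is greater or smaller than under $z$.

*Lemma 3.3*
If $E$ moves, it contains an occurrence of a moving atom $C$ such that:

(a) the occurrence is even exactly when $C$ and $E$ move in the same direction;
(b) if $E[z]$ is definite, then the occurrence is marked or $z(C)$ is definite.

*Proof*
Use induction on $E$. If a conjunction or disjunction moves down from $m$, some operand is at least $m$ under $z$ and below $m$ under $z'$. If $m$ is definite, it is **t**, so the operand is definite under $z$. Upward moves are dual. The operand of a moving negation moves in the opposite direction. For default negation the operand is definite whenever the result is, and the other negations mark the occurrence. □

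*Lemma 3.4*
Let $y=\Gamma_W(z)$ and $y'=\Gamma_W(z')$. Suppose $B\notin W$ changes from $y$ to $y'$ in direction $d$. Then there is a walk $B=B_0\to\dots\to B_m\to C$ such that:

(a) the $B_i$ are distinct atoms outside $W$, joined by positive occurrences, and all change from $y$ to $y'$ in direction $d$;
(b) $C$ moves from $z$ to $z'$, and the last arc is even exactly when it moves in direction $d$;
(c) if $y(B)$ is definite, then all $y(B_i)$ are definite, and the last arc is marked or $z(C)$ is definite.

*Proof*
Prefix the positive occurrences of atoms of $W$ by $not\ not$. This changes neither $\Gamma_W$ nor any label. Choose $k$ so that exactly one of $y(B),y'(B)$ is at least $k$. Take $k=\mathbf t$ if $y(B)=\mathbf t$, and $k=\mathbf u$ if $y(B)=\mathbf f$.

Suppose $y(B)\ge k>y'(B)$, and let $n$ be least with $y_n(B)\ge k$. Then $\beta_B[y_{n-1},z]\ge k>\beta_B[y',z']$. By (L), $\beta_B$ contains one of the following:

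- a positive atom $B_1$ with $y_{n-1}(B_1)\ge k>y'(B_1)$;
- an outermost negated subexpression $N$ with $N[z]\ge k>N[z']$.

In the first case continue from $B_1$ with the same $k$. The stages decrease, so we reach some $N$ without repeating an atom. If $y'(B)\ge k>y(B)$, find $N$ in the same way using the stages of $y'$.

When $y(B)$ is definite, the choice of $k$ makes all $y(B_i)$ and $N[z]$ equal to $y(B)$. Now apply *Lemma* 3.3 to $N$. □

A path from a moving atom $B$ to a moving atom $C$ is *explaining* if:

- it is even exactly when $B$ and $C$ move in the same direction;
- it is marked whenever $z(B)$ is definite and $z(C)=\mathbf u$.

Both properties are preserved by concatenation.

*Lemma 3.5*
Assume that $V$ is finite and $G_\beta-W$ has no bad closed walk. Let $z$ be a $W$-fixpoint, and prescribe new values on $W$. There is a $W$-fixpoint $z'$ with these values such that every moving atom has an explaining path meeting $W$ exactly at its end.

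*Proof*
Treat the strongly connected components of $G_\beta-W$ in dependency order, using *Lemma* 2.1(a), (c). Paths through successive components concatenate without repetition. So we may assume that $K=V-W$ is one component. By *Lemma* 3.1 there are two cases.

(1) *No arc inside $K$ is marked.* In the expressions for $K$, a subexpression beginning with weak or strict negation contains only atoms of $W$. Regard each outermost such subexpression as a new atom of $W$. By *Lemma* 3.3, an explaining path to it yields a marked explaining path to an original atom. We may therefore assume that no arc from $K$ is marked, so that $\Gamma_W$ is $\preceq$-monotonic.

In a first phase, set to **u** the atoms of $W$ whose values are to change, and iterate $\Gamma_W$. The sequence decreases in $\preceq$ and reaches a $W$-fixpoint. In a second phase, give $W$ its new values and iterate again. This sequence increases and reaches a $W$-fixpoint $z'$.

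Within a phase each atom changes at most once. If an atom of $K$ changes at some step, *Lemma* 3.4 leads from it, through atoms changing at that step, to an atom changing at the preceding step. Repeating this gives a path to $W$ whose parity matches the changes of its ends in that phase.

Let $B$ move from $z$ to $z'$. If $z(B)$ is definite, $B$ changed in the first phase, and both ends of its path left definite values. If $z(B)=\mathbf u$, it changed in the second phase, and both ends of its path reached new definite values. In each case the directions at the ends are those of the overall moves, and the path is explaining.

(2) *$K$ is balanced.* Call an arc $A\to B$ *admissible* unless it is unmarked, $z(A)$ is definite and $z(B)=\mathbf u$. Permit $B\in K$ to move in direction $d$ if there is an admissible walk from $B$ that

- meets $W$ only at its end, in an atom whose value is to change, and
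- is even exactly when that change has direction $d$.

Closed subwalks lie in $K$ and are even. Deleting them gives an explaining path for any permitted move.

Let $X$ consist of the interpretations with the new values on $W$ and only permitted moves on $K$. It is a nonempty interval. Take $z'\in X$, and suppose that $\Gamma_W(z')(B)\ne z(B)$ for some $B\in K$. Consider the walk of *Lemma* 3.4. Its end is a changed atom of $W$ or makes a permitted move.

If $z(B)$ is definite, the walk is admissible by part (c) of that lemma, so the change of $B$ is permitted. If $z(B)=\mathbf u$, follow the walk to the first $B_i$ with $z(B_i)$ definite, or to its end if there is none. This part is admissible, so the change of $B$ is again permitted.

Thus $\Gamma_W(X)\subseteq X$. *Lemmas* 3.1 and 3.2, applied to the system on $K$, give the required $z'$. □

*Theorem 3.3*
Assume a finite graph $G$ without a bad cycle. If $G-v$ has no bad closed walk for some vertex $v$, then $G$ is solvable.

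*Proof*
Take a system $\beta$ on $G$. By *Theorem* 3.1 it has a $\{v\}$-fixpoint $z$ with $z(v)=\mathbf u$. Let $y=\Gamma(z)$, with stages $y_n$. By (L) and induction on stages:

(i) every atom true in $z$ is true in $y$;
(ii) if $y_n(v)\ne\mathbf t$, every atom true in $y_n$ is true in $z$.

If $y(v)=\mathbf u$, then $z$ is a fixpoint by *Lemma* 2.1(b). Two cases remain.

(1) *$y(v)=\mathbf t$.* Let $n$ be least with $y_{n+1}(v)=\mathbf t$. Let $W$ consist of $v$ and the atoms reached from it by positive occurrences of atoms true in $y_n$. By (ii), $z=\mathbf t$ on $W-\{v\}$. Since $z$ is a $W$-fixpoint, *Lemma* 3.5 gives a $W$-fixpoint $z'$ with value **t** throughout $W$. Only $v$ moves in $W$.

Suppose that, for some $A\in W$, an outermost negated subexpression $N$ of $\beta_A$ has $N[z]=\mathbf t>N[z']$. *Lemma* 3.3, followed by an explaining path, gives a walk from $A$ to $v$ with distinct inner atoms outside $W$. It is odd, since $N$ moves down and $v$ moves up. It is marked, since $N[z]$ is definite and $z(v)=\mathbf u$. A path of positive occurrences from $v$ to $A$ inside $W$ closes it to a bad cycle, a contradiction.

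So every such subexpression true in $z$ is true in $z'$. By (L) and induction on $m\le n+1$, each atom of $W$ true in $y_m$ is true in $\Gamma(z')$. Hence $\Gamma(z')=z'$ on $W$, and $z'$ is a fixpoint.

(2) *$y(v)=\mathbf f$.* Put $U=\{A\mid y(A)=\mathbf f<z(A)\}$. Then $v\in U$, and $z=\mathbf u$ on $U$ by (i). In the graph of positive occurrences on $U$, choose a strongly connected component $W$ with no outgoing arc. For $A\in W$, obtain $E_A$ from $\beta_A$ by replacing the positive occurrences of atoms of $W$ by **f**.

Every positive atom of $E_A$ is outside $U$. So if it is at least **u** in $z$, it is at least **u** in $y$. Since $\beta_A[y,z]=\mathbf f$, (L) gives $E_A[z]=\mathbf f$. It follows that $v\in W$. Otherwise, lowering $z$ to **f** on $W$ would contradict the leastness of $\Gamma_{\{v\}}(z)=z$.

*Lemma* 3.5 now gives a $W$-fixpoint $z'$ with value **f** throughout $W$. Suppose $E_A[z']\ne\mathbf f$ for some $A\in W$. As before, we obtain a walk from $A$ to some $A'\in W$ with distinct inner atoms outside $W$. It is odd and marked, since $E_A$ moves up from **f** and $A'$ moves down from **u**. A path of positive occurrences from $A'$ to $A$ inside $W$ closes a bad cycle, a contradiction.

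Thus $\beta[z']=z'$, and so $\Gamma(z')\le z'$. In particular $\Gamma(z')=z'$ on $W$, and $z'$ is a fixpoint. □

*Definition 3.3*
A *contraction* replaces $G$ by $G/h$, where $h$ has at most one predecessor or at most one successor other than itself (cf. Levy and Low 1988). A finite graph is *tame* if zero or more contractions lead to a graph in which every strongly connected component $K$ has a vertex $v$ such that $K-v$ has no bad closed walk.

A finite graph is tame if each component has a vertex lying on all its odd cycles, or a vertex lying on all its marked cycles. Every reducible flow graph is tame as well. Indeed, such a graph collapses to one vertex by deleting loops and merging vertices into their unique predecessors (Hecht and Ullman 1972).

*Corollary 3.1*
A tame graph without a bad cycle is solvable.

*Proof*
The new arcs of a contraction have a common tail or a common head. A cycle therefore uses at most one of them, and lifts to a cycle of the previous graph with the same parity and mark. So no contraction creates a bad cycle. The last graph is solvable by *Theorem* 3.3 and *Lemma* 2.1(c). Apply *Theorem* 3.2 backwards along the contractions. □

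*Example 3.1*
Let $P=\{p\leftarrow not\ p;\ \ p\leftarrow\ \sim_w q;\ \ q\leftarrow\ \sim_w p\}$. Its graph is tame and has a bad closed walk, but no bad cycle. Its fixpoints are $(\{p\},\{q\})$ and $(\{q\},\emptyset)$.

Representing $A\ge k$ by a 2-valued atom $A^k$ gives, among others, the clauses

$$p^{\mathbf t}\leftarrow not\ p^{\mathbf u},\qquad p^{\mathbf u}\leftarrow not\ q^{\mathbf t},\qquad q^{\mathbf t}\leftarrow not\ p^{\mathbf t}.$$

They form an odd cycle, so the classical criterion does not apply.

## 4 Sound and Complete Proof Procedure

The procedure uses four *assertions* about a literal $L$:

- $L\ge\mathbf t$ (it succeeds) and $L<\mathbf t$ (it does not succeed);
- $L<\mathbf u$ (it fails) and $L\ge\mathbf u$ (it does not fail).

Non-success and non-failure thus receive derivations of their own. A negation $\nu$ is removed by the rules

$$\nu L\ge k\ \longmapsto\ L<k^\nu,\qquad \nu L<k\ \longmapsto\ L\ge k^\nu,$$

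where $k^\nu$ is given in Table 1.

Table 1. The threshold $k^\nu$

| $k$ | $not$ | $\sim_w$ | $\sim_s$ |
|---|---|---|---|
| **t** | **u** | **t** | **u** |
| **u** | **t** | **t** | **u** |

Each rule is an equivalence in every interpretation. Repeated application turns an assertion $J$ into an equivalent assertion $\langle J\rangle$ about an atom.

*Definition 4.1*
A *derivation* for $P$ is a set $D$ of assertions about atoms, with natural-number ranks on those of the form $A\ge k$, satisfying the following conditions.

(i) $D$ does not contain both $A\ge k$ and $A<k'$ with $k'\le k$.
(ii) If $(A\ge k)\in D$, some clause $A\leftarrow L_1,\dots,L_n$ has all $\langle L_i\ge k\rangle$ in $D$. For each positive $L_i$, the rank of $L_i\ge k$ is below that of $A\ge k$.
(iii) If $(A<k)\in D$, every clause for $A$ has a body literal $L$ with $\langle L<k\rangle\in D$.

It is a derivation *of* a set $Q$ of assertions if $\langle J\rangle\in D$ for all $J\in Q$. It *decides* a set $S$ if, for each $A\in S$, exactly one truth value satisfies its assertions about $A$.

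A goal $\leftarrow L_1,\dots,L_n$ corresponds to $Q=\{L_1\ge\mathbf t,\dots,L_n\ge\mathbf t\}$. For a finite program, a derivation is sought as follows.

(1) Start from the assertions $\langle J\rangle$ for $J\in Q$. For each $A\in S$, add one of $\{A\ge\mathbf t\}$, $\{A\ge\mathbf u,\ A<\mathbf t\}$ and $\{A<\mathbf u\}$.
(2) Expand each assertion once, making the choices required by (ii) or (iii).
(3) Backtrack if (i) is violated, or if the choices in (ii) form a cycle through positive literals.

A branch expands at most two assertions per atom, so the search terminates. On a completed branch, ranks exist because the positive calls in (ii) are acyclic. Conversely, following the choices of any derivation of $Q$ deciding $S$ completes a branch.

*Definition 4.2*
A set $S$ of atoms is a *guard* for $P$ if $G_P-S$ is solvable.

By *Lemma* 3.1, the atoms having a marked occurrence always form a guard. *Theorem* 3.1 and *Corollary* 3.1 can give smaller ones. We now state the main theorem.

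*Theorem 4.1*
Assume a ground program $P$, possibly infinite and with nested negations, a guard $S$ and a set $Q$ of assertions. There is a derivation of $Q$ deciding $S$ if and only if some fixpoint of $P$ satisfies $Q$.

In particular, for programs without nested negations, the goal $\leftarrow A$ has a derivation deciding $S$ if and only if there is a 3-valued Herbrand model $(T,F)$ such that:

(a) $A\in T$,
(b) $T=\Sigma_P(F,\overline T,F)$,
(c) $F=\overline{\Sigma_P(\overline T,\overline T,F)}$.

*Proof*
Let $D$ be a derivation of $Q$ deciding $S$. The interpretations satisfying $D$ form an interval $X$. It is nonempty by (i), and its endpoints agree on $S$. Take $z\in X$, and let $y=\Gamma(z)$, with stages $y_n$.

We show by induction on rank that $y$ satisfies every $(A\ge k)\in D$. In the clause given by (ii), the positive literals are at least $k$ in $y$ by induction. The other literals are at least $k$ in $z$, since $z\in X$. Hence $y(A)=\beta_A[y,z]\ge k$.

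Next, every stage satisfies every $(A<k)\in D$. This is clear for $y_0$. If it holds for $y_n$, then (iii) gives $y_{n+1}(A)=\beta_A[y_n,z]<k$.

Therefore $\Gamma(X)\subseteq X$. By *Lemma* 3.2, $X$ contains a fixpoint, and this fixpoint satisfies $Q$.

Conversely, let $z$ be a fixpoint satisfying $Q$. Let $D$ contain all assertions about atoms that hold in $z$. Rank $A\ge k$ by the first stage of $\Gamma(z)$ at which it holds. Condition (i) is clear, (ii) follows from the definition of the stages, and (iii) follows from $z(A)=\beta_A[z]$. This is a derivation of $Q$ deciding every atom.

The last statement follows from Section 2.2. □

It follows that $L$ is true in every fixpoint exactly when $L<\mathbf t$ has no derivation deciding $S$. The weaker conclusion (2) also has an exact procedural meaning.

*Corollary 4.1*
Assume a ground program without nested negations, and require condition (ii) only for $k=\mathbf t$. Then $\leftarrow A$ has a derivation deciding all atoms if and only if some model satisfies (2).

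*Proof*
Such a derivation determines one interpretation $z$, with $z(A)=\mathbf t$. By (iii), $z$ is a model, so $\Gamma(z)\le z$. Induction on rank shows that every atom true in $z$ is true in $\Gamma(z)$. These facts give (2). Conversely, take all assertions holding in a model satisfying (2), and rank its true atoms by stages. □

Call $P$ *local* if every derivation for $P$ is satisfied by some fixpoint. For a local program the procedure is sound and complete with $S=\emptyset$, and it visits only atoms called by the goal.

*Theorem 4.2*

(a) Assume a finite graph $H$. All programs whose graphs are over $H$ are local if and only if $H$ has no bad closed walk.
(b) Assume a tame graph $G$. All programs whose graphs are subgraphs of $G$ are local if and only if $G$ has no bad cycle.
(c) Given a finite graph $G$, it is coNP-hard to decide whether all programs whose graphs are subgraphs of $G$ are local. The problem is coNP-complete for graphs having a vertex that lies on all odd cycles.

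*Proof*
Under the conditions in (a) and (b), the empty set is a guard by *Theorem* 3.1 and *Corollary* 3.1, respectively. *Theorem* 4.1, with $Q=D$, gives locality.

For the converses, take a bad closed walk of length $n$ and form the program

$$A_i\leftarrow w_i\,A_{i+1}\qquad(i\bmod n),$$

where the string $w_i$ of negations has the labels of the $i$th arc. In (a), choose distinct atoms $A_i$ over the successive vertices. In (b), the walk is a cycle and we use its own vertices.

A fixpoint would satisfy $z(A_0)=w\,z(A_0)$, where $w$ has odd length and contains a weak or strict negation. The right side is definite, and $w$ exchanges the two definite values. So there is no fixpoint. Since the empty set is a derivation, the program is not local.

For (c), a graph with a vertex on all odd cycles is tame. By (b), a bad cycle is a certificate for a negative answer, so the restricted problem is in coNP.

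For hardness we use the following result (Fortune, Hopcroft and Wyllie 1980). Given a directed graph and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

Label all the given arcs even and unmarked. Add an odd unmarked arc $t_1\to s_2$ and an even marked arc $t_2\to s_1$. Every odd cycle contains $t_1$. A cycle is bad exactly when it uses both new arcs, and such a cycle exists exactly when the two disjoint paths exist. Part (b) completes the reduction. □

## 5 Concluding Remarks

Deriving non-success and non-failure, with a rank condition on positive calls, turns the inclusion in (2) into an equality and gives completeness. Nested negations need only repeated use of Table 1. For infinite programs the result concerns possibly infinite derivations and is not an algorithm. The search still terminates when only finitely many atoms and clauses are reachable from the goal and the guard.

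One question is not settled here. The absence of bad cycles is necessary for solvability of every graph, and we have proved it sufficient for tame graphs. We do not know whether it is sufficient for all finite graphs. By *Theorem* 4.2(c), no exact criterion for locality on all finite atom graphs can be tested in polynomial time unless P = NP.
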